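# For linear self-supervised learning, rationality forces least squares and cross-fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Kaplun and Barak proved that a simple classifier fitted on a self-supervised representation generalizes if the training procedure is robust to noise and *rational*, meaning that a wrong label for a point does not help more than withholding the point. We ask which procedures are rational on every distribution.

We answer this completely for linear encoders that depend regularly on the unlabeled data, followed by a smooth convex probe with at least three classes. Such a procedure is rational if and only if its loss is quadratic and it is *cross-fitted*: it splits into a sum over subsets $S$ of the data, where the features learned from $S$ vanish on $S$. Thus the cross-entropy probe is never rational, and a rational encoder cannot learn which subspace to keep. Rotation-equivariant, covariance-based procedures are rational exactly when they are mixtures of volume-sampled interpolators.

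For ensembles of arbitrary nonlinear encoders, exactly one regular self-supervised objective is always rational: the coding rate $\log\det(I+\Sigma)$. It yields a margin bound that assumes neither robustness nor rationality and is independent of the complexity of the encoders.

## 1 Introduction

A common way to train a classifier is to learn a representation without labels, freeze it, and fit a linear probe on the same data. Bansal, Kaplun and Barak (2020) call these *Self-Supervised + Simple* (SSS) algorithms. They bound the generalization gap by the sum of a **robustness gap**, a **rationality gap** and a **memorization gap**, and prove that the last is small whenever the probe is simple.

The rationality gap measures how much better a point is classified when it appears in the training set with a wrong label than when it does not appear. Any overfitting by the representation shows up in this term. Bansal et al. find it small in experiments and note that no rigorous bound is known for SSS algorithms. They also observe that it vanishes for interpolating procedures and optimal Bayesian ones.

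It is natural to ask for an SSS algorithm with a guarantee of this kind, since the rationality assumption would then be unnecessary. In this work we determine which algorithms have one.

**Our results.**

1. Our main result (Theorem I) characterizes the rational SSS algorithms with regular linear encoders. The loss must be quadratic and the encoder must be cross-fitted. Rationality on average over i.i.d. samples turns out to imply rationality on every individual training set.

2. A rational linear encoder of width $m$ only uses one fixed $m$-dimensional subspace of the input. So within this class, an algorithm cannot both learn a bottleneck and be exactly rational.

3. If pre-training sees only the sample covariance, the rational algorithms correspond to linear combinations of its minors (Theorem 4.1). For spectral filters there is a dichotomy: either the algorithm is a quadratic probe on the raw inputs, or its worst-case gap stays above a positive constant as $n\to\infty$ (Corollary 4.2).

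4. For nonlinear encoders, we average ridge probes with weights given by a self-supervised objective. The coding rate is the only regular objective that is rational for every family of encoders (Theorem II). The resulting test accuracy is at least the training accuracy at margin $\gamma$, minus $m/(\gamma n)$.

Two points about scope are important. First, we hold the other training labels fixed when comparing a wrong label with no label. The original gap also removes the noise from those labels, and under that definition no algorithm in our class is rational (Appendix B). Second, we characterize a gap of exactly zero. Outside Corollary 4.2, the positive gaps we construct may be small, so our results are consistent with the experiments of Bansal et al.

### 1.1 Related Work

Garg et al. (2021) use a closely related inequality between mislabeled training data and fresh data. They establish it, up to error terms, for 0–1 risk minimization and for linear models with square loss. These are sufficient conditions. We know of no earlier necessary and sufficient condition.

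Ridge regression is rational by the classical leave-one-out formula (Allen, 1974; Golub et al., 1979), and Theorem I can be read as a converse to that formula. Patil et al. (2024) show that generalized cross-validation fails for early-stopped gradient descent. Lu et al. (2026) give exact leave-one-out recursions for polynomial spectral filters. These works analyze given estimators, whereas we solve for all estimators with the required property.

The determinantal estimators that emerge are known. Volume sampling for regression was developed by Dereziński and Warmuth (2018). Schreurs et al. (2020) study averages of volume-sampled interpolators and their relation to ridge regression. Dereziński and Mahoney (2019) use determinant weights, over subsamples rather than representations, to remove inversion bias. Like our sufficiency proofs, their argument uses that determinants are affine in rank-one directions. The converse of that fact belongs to the theory of null Lagrangians (Ball et al., 1981). The coding rate was proposed for representation learning by Yu et al. (2020). We borrow the term cross-fitting from Chernozhukov et al. (2018).

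Other uniqueness results for losses concern different properties. Van Rooyen et al. (2015) single out the linear loss by its tolerance to noise in the population. Reid et al. (2012) single out the square loss by its isotropic Hessian. Our loss argument ends at the same isotropy, and the work lies in deriving it from rationality.

### 1.2 Paper Organization

Section 2 gives the definitions and the two main theorems. Section 3 proves Theorem I, and Section 4 draws its consequences. Section 5 proves Theorem II. Section 6 lists open questions.

### Notation

There are $k\ge3$ classes. Scores lie in $V=\{u\in\mathbb R^k:\sum_ju_j=0\}$, and $v_y\in V$ is the centered one-hot vector of class $y$. A score function $f$ is *correct* on $(x,y)$ if $f(x)_y>f(x)_j$ for all $j\ne y$.

We write $X$ for a finite multiset of inputs, $Z$ for a labeled one, and $X+x$ for adding an element. Sums over $S\subseteq X$ range over subsets of the indices. We put $\Sigma_X=\sum_{x\in X}xx^\top$.

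## 2 Formal statement of results

Fix any $\eta\in(0,1)$. A *noisy sample* from a distribution $\mathcal D$ has its label replaced by a uniform one with probability $\eta$. Draw a set $Z$ of $n-1$ independent noisy samples, a *query* $(x,y)\sim\mathcal D$, and a uniform label $a\ne y$. For a training procedure $T$, let

$$\delta=\mathbf 1\{T(Z+(x,a))\text{ is correct on }(x,y)\}-\mathbf 1\{T(Z)\text{ is correct on }(x,y)\}.$$

**Definition 2.1 (Rationality).** The *paired rationality gap* is $\mathsf{Rat}_n(T,\mathcal D)=\mathbb E[\delta]$. We call $T$ *rational* if $\mathsf{Rat}_n(T,\mathcal D)\le0$ for all $n$ and $\mathcal D$.

In the notation of Bansal et al., $\mathsf{Rat}_n=\mathsf{NTrain}_n(\eta)-\mathsf{Test}_{n-1}(\eta)$. The subscript is the sample size and the argument is the noise level used in training.

**Definition 2.2 (Regularity).** A matrix-valued or real-valued function $A$ of finite multisets in $\mathbb R^d$ is *regular* if:

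- for each $n$, it is real analytic in $(x_1,\dots,x_n)$;
- for each $R$ there is $L_R$ such that $\|A(X+x)-A(X)\|\le L_R\|x\|^2$ whenever $\operatorname{tr}\Sigma_{X+x}\le R$.

The second condition says that short inputs have little influence. Every analytic function of $\Sigma_X$ is regular. Examples are regularized whitening, subspace iteration $A_0(I+\Sigma_X)^t$, and finitely many gradient steps on a linear autoencoder from a fixed initialization. Dependence on higher moments is also allowed.

**Definition 2.3 (Linear SSS algorithm).** Pre-training outputs the encoder $x\mapsto A(X)x$, where $A$ is regular and $A(X)\in\mathbb R^{m\times d}$ has rank $m\ge2$. The probe $U:\mathbb R^m\to V$ minimizes

$$\sum_i\ell\big(UA(X)x_i,\,y_i\big)+\tfrac12\|U\|_F^2 .$$

The loss $\ell:V\times[k]\to\mathbb R$ is convex and $C^2$ in the scores, invariant under permuting the classes, and normalized so that $\nabla\ell(0,y)=-v_y$. The output is $f(x)=Wx$ with $W=UA(X)$.

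Both cross-entropy and the square loss qualify. We call $\ell$ *quadratic* if $\ell(u,y)=\frac\rho2\|u\|^2-u_y+\text{const}$ for some $\rho\ge0$. This is a rescaled square loss, or its linear limit when $\rho=0$. In this case

$$W=\Big(\sum_iv_{y_i}x_i^\top\Big)B(X),\qquad B=A^\top\big(I+\rho A\Sigma_XA^\top\big)^{-1}A. \tag{1}$$

The matrix $B$ is regular and positive semidefinite, and has the same kernel as $A$.

**Theorem I (Characterization of rationality).** *For a linear SSS algorithm $T$, the following are equivalent.*

*(a) $T$ is rational.*

*(b) For every $Z$, $x$ and $a\neq y$, if $T(Z+(x,a))$ is correct on $(x,y)$, then so is $T(Z)$.*

*(c) The loss is quadratic, and there are scalars $\kappa(X)>0$ and matrices $G(S)\succeq0$ such that*

$$B(X)=\kappa(X)\sum_{S\subseteq X}G(S),\qquad G(S)x=0\ \text{ for all }x\in S.$$

*If these hold, then $\ker A(X)$ does not depend on $X$.*

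To interpret (c), put $\phi_S(x)=G(S)^{1/2}x$. The scores are then a positive multiple of

$$\sum_{S\subseteq X}\ \sum_{i\notin S}\langle\phi_S(x_i),\phi_S(x)\rangle\,v_{y_i}.$$

Each term learns features from $S$, takes its labels from outside $S$, and is zero on $S$.

Our second theorem allows any encoders, such as deep networks. Let $\pi$ be a distribution over maps $r:\mathcal X\to\mathbb R^m$, with $\sup_r\|r(x)\|<\infty$ for each $x$. Let the *objective* $J$ be a regular real function of multisets in $\mathbb R^m$. Pre-training reweights $\pi$ to $\pi_X\propto e^{J(r(X))}\pi$. Let $f_r$ be the ridge probe on $r$, that is, the probe with $\rho=1$. The procedure $T_{J,\pi}$ outputs $f=\mathbb E_{r\sim\pi_X}f_r$.

**Theorem II (The rational objective).** *The procedure $T_{J,\pi}$ is rational for every $\mathcal X$ and $\pi$ if and only if*

$$J(X)=\log\det(I+\Sigma_X)+\text{const}.$$

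*For this objective, and all $\pi$, $\mathcal D$, $n$ and $\gamma>0$, training without noise gives*

$$\mathsf{Test}_{n-1}\ \ge\ \mathsf{Train}^\gamma_n-\frac{m}{\gamma n}.$$

*Here $\mathsf{Train}^\gamma_n$ is the expected fraction of training samples whose margin $f(x_i)_{y_i}-\max_{j\ne y_i}f(x_i)_j$ exceeds $\gamma$. Moreover, the SSS algorithm that draws a single $r\sim\pi_X$ and outputs $f_r$ has $\mathsf{Rat}_n\le m/n$.*

## 3 Proof of Theorem I

If (c) holds, then

$$B(X+x)\,x=\alpha\,B(X)\,x\quad\text{for some }\alpha=\alpha(X,x)>0. \tag{2}$$

By (1), adding $(x,a)$ changes the scores at $x$ from $f(x)$ to $\alpha f(x)+hv_a$, where $h=x^\top B(X+x)x\ge0$. This cannot turn a class other than $a$ into the strict winner, so (b) holds. Clearly (b) implies (a).

For the remaining implication, let $|Z|$ be Poisson with mean $N$, and write $\overline{\mathsf{Rat}}_N$ for the resulting $\mathbb E[\delta]$. This is an average of the $\mathsf{Rat}_n$. We will derive (c) from the assumption

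$$\overline{\mathsf{Rat}}_N(T,\mathcal D)\le0\quad\text{for all }N\text{ and all finitely supported }\mathcal D. \tag{3}$$

The difficulty is that wrong labels usually hurt, so one training set on which a wrong label helps does not contradict (3). We use distributions with a *background* of very short inputs and a few *rare* inputs. The background sets the scores while barely affecting the encoder, and we arrange for the harmful events to be of lower order than the helpful ones.

The counts of the different pairs (input, noisy label) are independent Poisson variables. We always assume that the background counts are within $N^{2/3}$ of their means. This fails with probability $e^{-\Omega(N^{1/3})}$, which is negligible below.

### 3.1 The loss

**Lemma 3.1.** *If (3) holds, then $\ell$ is quadratic.*

The idea is that an anisotropic Hessian makes some classes harder to move than others. A wrong label $a$ then pushes two tied classes down by different amounts, and can break the tie in favor of the truth.

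*Proof.* Suppose the Hessian of $\ell$ on $V$ is everywhere a multiple of the identity. In orthonormal coordinates the mixed partials vanish, so for every $i$ this multiple depends only on coordinate $i$. Since $\dim V\ge2$, it is constant, and $\ell$ is quadratic.

So assume that $H=\nabla^2\ell(u,y_0)$ is not scalar for some $u,y_0$. By continuity we may take $u$ with distinct coordinates. We will contradict (3).

Put $M=A^\top A$. The trained matrix satisfies $W=-\sum_i\nabla\ell(Wx_i,y_i)x_i^\top M(X)$. Restricting inputs to a plane and changing coordinates, we may assume $d=2$ and $M(\emptyset)=I$. When $\operatorname{tr}\Sigma_X$ is small, $M(X)=I+O(\operatorname{tr}\Sigma_X)$, and $W$ minimizes the strongly convex function

$$\mathcal L_Z(W)=\sum_{(x,y)\in Z}\ell(Wx,y)+\tfrac12\operatorname{tr}\big(WM(X)^{-1}W^\top\big).$$

**Step 1: a tilted problem.** For a linear map $\Theta:\mathbb R^2\to V$, let $W_Z$ minimize $\mathcal L_Z(W)-\langle\Theta,W\rangle$. Equivalently,

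$$W_Z=\Big(\Theta-\sum_{(x,y)\in Z}\nabla\ell(W_Zx,y)x^\top\Big)M(X). \tag{4}$$

Let $p=(\varepsilon,0)^\top$, $z=(1,1)^\top$, $Z_*=\{(p,y_0)\}$ and $M_*=M(\{p\})$. The operator

$$Q=H\big(I+(p^\top M_*p)H\big)^{-1}$$

is symmetric and not scalar. There are therefore distinct classes $a,b,c$ with $(Qv_a)_b<(Qv_a)_c$. Indeed, otherwise every $v_a$ would be an eigenvector of $Q$. These vectors span $V$ and no two are orthogonal, so $Q$ would be scalar.

Define $W_*$ by $W_*p=u$ and $W_*z=v_b+v_c$. Set $\Theta=W_*M_*^{-1}+\nabla\ell(u,y_0)p^\top$, so that $W_{Z_*}=W_*$.

Let $Z$ have at most five inputs, each of norm at most $\varepsilon$. Strong convexity gives $\|W_Z\|=O(1/\varepsilon)$. The gradients in (4) are then bounded, and $M_*^{-1}M(X)=I+O(\varepsilon^2)$, so $W_Z=W_*+O(\varepsilon)$. Fix $\varepsilon$ so small that $z^\top M_*p\ne0$ and, for all such $Z$:

(i) the coordinates of $W_Zp$ are in the same strict order as those of $u$;

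(ii) coordinates $b$ and $c$ of $W_Zz$ exceed all the others.

**Step 2: a query that is helped.** Let $q=tz+\tau t^2p$, with true label $b$. Here $\tau$ is small and has the sign of $u_c-u_b$, and $t>0$ is then taken sufficiently small. By (i) and (ii), the top class at $q$ will be $b$ or $c$.

First let $Z$ be empty or consist of $p$ with any label. By the implicit function theorem, adding $q$ with any label changes $W_Z$ by $O(t)$, and so changes the scores at $q$ by $O(t^2)$. If $(W_Zz)_b\ne(W_Zz)_c$, the strict winner at $q$ is unchanged. If they are equal, then by (i) class $c$ strictly beats $b$ in $W_Zq$. In both cases $\delta\ge0$.

Next add $(q,a)$ to $Z_*$. Since $M$ changes by only $O(t^2)$, differentiating (4) at $t=0$ gives

$$\dot W=\big(v_az^\top-H\dot Wp\,p^\top\big)M_*.$$

Solving for $\dot Wp$ and substituting, we obtain

$$\dot Wz=(z^\top M_*z)\,v_a-(z^\top M_*p)^2\,Qv_a.$$

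The new score of $b$ at $q$ therefore exceeds that of $c$ by

$$t^2\Big[(z^\top M_*p)^2\big((Qv_a)_c-(Qv_a)_b\big)-\tau(u_c-u_b)+o(1)\Big]>0.$$

Before the addition $c$ won, so here $\delta=1$. Fix $\tau$ and $t$. All these conclusions rest on strict inequalities, so they survive small perturbations of the trained matrices.

**Step 3: the distribution.** Consider the finitely many $W_Z$ for which $Z$ consists of at most five labeled copies of $p$ and $q$. By (i), each has distinct rows. Choose a basis $z_1,z_2$ such that every $W_Zz_j$ has distinct coordinates. Since $\sum_yv_y=0$, we can write $\Theta=\sum_{j,y}\theta_{jy}v_yz_j^\top$ with all $\theta_{jy}>0$.

Give $(p,y_0)$ mass $N^{-2}$ and $(q,b)$ mass $N^{-3}$. Spread the remaining mass equally over the $2k$ background pairs

$$\Big(\frac{2k\,\theta_{jy}}{(1-\eta)N}\,z_j,\ y\Big).$$

A noisy version $\tilde y$ of $y$ has $\mathbb Ev_{\tilde y}=(1-\eta)v_y$. Hence the total background loss has gradient $-\Theta+o(1)$, uniformly on bounded sets of $W$. The background changes $M$ by $O(1/N)$. By strong convexity, a training set whose rare part $Z$ has at most five elements yields the matrix $W_Z+o(1)$. This remains true with one extra background sample.

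If the query is a background input or $p$, then $\delta=0$ unless there are at least five other rare samples. That event has probability $O(N^{-5})$.

If the query is $q$, then $\delta\ge0$ unless the rare part contains $q$ or has at least two elements. That event has conditional probability $O(N^{-2})$. With conditional probability $\Omega(N^{-1})$, the rare part is $Z_*$ and the wrong label is $a$, so that $\delta=1$. Altogether

$$\overline{\mathsf{Rat}}_N\ge\Omega(N^{-4})-O(N^{-5}),$$

which is positive for large $N$. ∎

### 3.2 The encoder

We need one observation about a regular $B$ with $B(\emptyset)\ne0$. Let $Y$ consist of prescribed numbers of copies of points $p_0,\dots,p_j$. Then $B(Y)p_i$ is analytic in these points. It is not identically zero, because $B(Y)\to B(\emptyset)$ as the points are scaled to zero. Hence any finite list of conditions $B(Y)p_i\ne0$ holds on an open dense set. We call points in such a set *generic*.

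**Lemma 3.2.** *Let $B$ be regular and positive semidefinite, with $B(\emptyset)\neq0$. Suppose that $T$ outputs a positive multiple of $(\sum_iv_{y_i}x_i^\top)B(X)$ and satisfies (3). Then $B(X+x)x$ and $B(X)x$ are linearly dependent for all $X$ and $x$.*

If the two vectors are dependent and nonzero, their ratio is $\alpha(X,x)=x^\top B(X+x)x\,/\,x^\top B(X)x$, which is positive.

*Proof.* Take a counterexample $x=p_0$, $X=\{p_1,\dots,p_j\}$ with $j$ minimal. After a perturbation, the $p_i$ are distinct and $B(Y)p_i\ne0$ for all $i$ and all multisets $Y$ of at most $j+1$ of them. Choose $w$ such that all the corresponding numbers $w^\top B(Y)p_i$ are nonzero, and $w^\top B(X)x$ and $w^\top B(X+x)x$ have opposite signs. In particular, $w^\top B(Y)w>0$ for all these $Y$.

Identifying $Y$ with its vector of multiplicities, define polynomials in $\lambda=(\lambda_0,\dots,\lambda_j)$ by

$$P_i(\lambda)=\sum_{|Y|=j}\frac{\lambda^Y}{Y!}\Big(\mathbf 1\{w^\top B(Y+p_i)p_i>0\}-\mathbf 1\{w^\top B(Y)p_i>0\}\Big).$$

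The coefficient of $\lambda^X$ in $P_0$ is nonzero. Fix $\lambda$ with positive entries and $P_0(\lambda)\ne0$. Give $p_i$ mass $\lambda_iN^{-3}$, with label $1$ if $P_i(\lambda)\ge0$ and label $2$ otherwise. Split the remaining mass equally between $(N^{-2/3}w,1)$ and $(-N^{-2/3}w,2)$.

The background has total squared norm $O(N^{-1/3})$, so it changes $B$ by $o(1)$. If the rare inputs form $Y$ with $|Y|\le j+1$, then whatever their labels, the trained matrix is a positive multiple of

$$(v_1-v_2)\,w^\top B(Y)+o(1).$$

On each input $x'$ of the distribution, it predicts $1$ or $2$ according to the sign of $w^\top B(Y)x'$.

A background query thus has $\delta=0$ unless $|Y|\ge j+2$, which has probability $O(N^{-2j-4})$. A rare query has $\delta=0$ when $|Y|<j$, by minimality. Rare queries with $|Y|>j$ contribute $O(N^{-2j-5})$. Finally, a given $Y$ of size $j$ occurs with probability $(1+o(1))N^{-2j}\lambda^Y/Y!$. By our choice of labels,

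$$\overline{\mathsf{Rat}}_N=N^{-2j-3}\Big(\sum_i\lambda_i|P_i(\lambda)|+o(1)\Big).$$

This is positive for large $N$, contradicting (3). ∎

It remains to solve the constraint of Lemma 3.2. The main step is to let two training points collide.

**Lemma 3.3.** *Let $B$ be regular, positive semidefinite and of constant rank $m\ge1$. Suppose that $B(X+x)x$ and $B(X)x$ are always linearly dependent. Then $\ker B(X)$ is constant and $B$ has the form in (c). Moreover, $\kappa$ is continuous, and $G(S)=0$ for $|S|\ge m$.*

*Proof.* **Step 1: insertions commute.** Suppose that $y^\top B(X)x\ne0$ and that the four ratios below are defined. We can evaluate $y^\top B(X+x+y)x$ by removing $x$ and $y$ in either order, since $B$ is symmetric. This gives

$$\alpha(X,x)\,\alpha(X+x,y)=\alpha(X,y)\,\alpha(X+y,x). \tag{5}$$

**Step 2: the kernel is fixed.** Suppose $x$ lies outside the kernels of $B(X)$, $B(X+x)$ and $B(X+x+x)$. Then (5) applies to all $y$ near $x$. Consequently, the matrix

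$$\Delta(y)=\frac{B(X+x+y)}{\alpha(X,x)\alpha(X+x,y)}-\frac{B(X+x)}{\alpha(X,x)}-\frac{B(X+y)}{\alpha(X,y)}+B(X)$$

annihilates both $x$ and $y$. Taking $y=x+tu$ gives $\Delta(x+tu)u=0$ for small $t\ne0$. Letting $t\to0$ gives $\Delta(x)u=0$ for every $u$, so $\Delta(x)=0$. Hence $2B(X+x)/\alpha(X,x)\succeq B(X)$, and so $\ker B(X+x)\subseteq\ker B(X)$.

For generic $X$ we may apply this at each insertion, and obtain $\ker B(X)\subseteq\mathcal K:=\ker B(\emptyset)$. Equality follows by counting dimensions. By continuity $B(X)\mathcal K=0$ for every $X$, and constant rank gives $\ker B(X)=\mathcal K$.

**Step 3: normalization.** The ratio $\alpha(X,x)$ is now defined for all $x\notin\mathcal K$. For $x\in\mathcal K$ and $u\notin\mathcal K$, apply the hypothesis to $x+tu$ and let $t\to0$. This shows that $B(X+x)u$ is parallel to $B(X)u$ for every $u$. So $B(X+x)$ is a positive multiple of $B(X)$, and we call this multiple $\alpha(X,x)$.

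In all cases $\alpha(X,x)=u^\top B(X+x)u\,/\,u^\top B(X)u$ for a unit vector $u\in\mathcal K^\perp$. If $x\notin\mathcal K$, we take $u$ along the projection of $x$. If $x\in\mathcal K$, every $u$ gives the same value. Hence $\alpha$ is continuous everywhere.

Identity (5) holds for a dense set of $(x,y)$, and therefore always. Thus the product $\kappa(X)$ of the ratios along an ordering of $X$ does not depend on the ordering. The continuous function $\widetilde B=B/\kappa$ satisfies

$$\widetilde B(X+x)x=\widetilde B(X)x. \tag{6}$$

**Step 4: expansion.** Let $G(S)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\widetilde B(S')$. By Möbius inversion, $\widetilde B(X)=\sum_{S\subseteq X}G(S)$. Pairing the subsets with and without $x$ and using (6) gives $G(S)x=0$ for $x\in S$. Also $G(S)\mathcal K=0$. If $|S|\ge m$, then $S$ and $\mathcal K$ span $\mathbb R^d$ for a dense set of $S$, so $G(S)=0$ by continuity.

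The collision argument shows that $G(S)=0$ when $S$ has a repeated point: move one copy to $x+tu$, so that $u$ is annihilated, and let $t\to0$. Now let $S$ have distinct points, and let $X$ contain $s$ copies of each. Then

$$0\preceq\widetilde B(X)=\sum_{S'\subseteq S}s^{|S'|}G(S').$$

Dividing by $s^{|S|}$ and letting $s\to\infty$ gives $G(S)\succeq0$. ∎

Lemmas 3.1–3.3 show that (3) implies (c) and that the kernel is constant. This completes the proof of Theorem I.

## 4 The rational algorithms

**Narrow encoders.** A rational algorithm of width $m$ always outputs a linear function of the fixed features $A(\emptyset)x$. Its classifiers thus lie in a class with fewer than $km$ parameters that does not depend on the data. Subspace iteration with $2\le m<d$ and at least one step moves its kernel, so it is irrational with every probe in Definition 2.3.

**Rotation-equivariant encoders.** Suppose that $B(OX)=OB(X)O^\top$ for all orthogonal $O$. Then $\kappa$ is invariant and $G$ is equivariant. So $G(S)$ annihilates $S$ and commutes with every orthogonal map that fixes $S$ pointwise. It must be a nonnegative multiple of the projection onto $S^\perp$. Thus $B$ is built entirely from operations that delete directions seen in the data.

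**Covariance-based encoders.** Here the solutions can be written down explicitly. Let $e_j(\Sigma)$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $\Sigma$. Gradients are taken in the space of symmetric matrices.

**Theorem 4.1.** *Suppose that $A(X)$ depends only on $\Sigma_X$. Then $T$ is rational if and only if $\ell$ is quadratic and $B(X)$ is a positive multiple of $\nabla F(\Sigma_X)$, for a fixed linear combination $F$ of minors. If $B$ is also rotation-equivariant, then we can take $F=\sum_{j\ge1}\beta_je_j$, with $\beta_1>0$ and all $\beta_j\ge0$.*

*Proof.* Such a $B$ satisfies (2) by Lemma A.1, which gives sufficiency.

Conversely, let $T$ be rational. We first show that $\widetilde B$ depends only on $\Sigma_X$. The ratio $\alpha(X,x)$ depends only on $\Sigma_X$ and $x$. So if $\Sigma_X=\Sigma_{X'}$, there is a constant $\mu$ with $\widetilde B(X+Y)=\mu\widetilde B(X'+Y)$ for all $Y$. Take $S$ of maximal size with $G(S)\ne0$. The alternating sum over $Y\subseteq S$ gives $G(S)=\mu G(S)$, so $\mu=1$.

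To evaluate $\widetilde B(\Sigma)$, we may take $X$ to be the columns of $\Sigma^{1/2}O$ for any fixed orthogonal $O$. This shows that $\widetilde B$ is continuous on $\Sigma\succeq0$. It is smooth on $\Sigma\succ0$, because locally $O$ can be chosen so that no column lies in $\mathcal K$. By (6) and Lemma A.1, $\widetilde B=\nabla F$, and we may assume $F(0)=0$.

In the equivariant case, $F(O\Sigma O^\top)-F(\Sigma)$ has zero gradient and vanishes at $0$, so $F$ is invariant. On diagonal matrices it is symmetric and affine in each entry, so $F=\sum_j\beta_je_j$. Set $j-1$ of the diagonal entries other than the first equal to $s$, and the rest to zero. Then $\partial F/\partial\Sigma_{11}=\beta_js^{j-1}+O(s^{j-2})$ is nonnegative for large $s$, so $\beta_j\ge0$. Finally, $\beta_1I=B(\emptyset)\ne0$. ∎

Every such sequence $(\beta_j)$ occurs, for example with $A=(\nabla F)^{1/2}$ and $\rho=0$.

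These algorithms have a direct description. Let $\Gamma_S$ be the Gram matrix of $S$. When it is invertible, let $f_S$ be the minimum-norm linear map with $f_S(x_i)=v_{y_i}$ on $S$. Differentiating the Cauchy–Binet identity $e_j(\Sigma_X)=\sum_{|S|=j}\det\Gamma_S$ in the inputs gives

$$\Big(\sum_iv_{y_i}x_i^\top\Big)\nabla F(\Sigma_X)\,x=\sum_{S\ne\emptyset,\ \det\Gamma_S>0}\beta_{|S|}\det(\Gamma_S)\,f_S(x).$$

They are thus mixtures of volume-sampled interpolators. Geometric weights $\beta_j$ give ridge regression, but there are other solutions, such as $B=(1+\operatorname{tr}\Sigma)I-\Sigma$.

**Spectral filters.** For encoders that act separately on orthogonal parts of the data, any failure of rationality can be amplified to a constant.

**Corollary 4.2 (Dichotomy).** *Let $\psi$ be positive and analytic on a neighborhood of $[0,\infty)$. In every dimension, let $T$ use $A=\psi(\Sigma_X)^{1/2}$ and a fixed loss as in Definition 2.3. Exactly one of the following holds.*

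1. *The loss is quadratic and $B$ is a constant multiple of $(I+\rho'\Sigma_X)^{-1}$ for some $\rho'\ge0$. In this case $T$ is rational.*
2. *There is $\epsilon>0$ such that, for every large $n$, some distribution in dimension $O(n)$ has $\mathsf{Rat}_n\ge\epsilon$.*

*Proof.* Suppose that (3) holds in dimension two. Then the loss is quadratic and $B=g(\Sigma)$, where $1/g(\sigma)=1/\psi(\sigma)+\rho\sigma$. Theorem 4.1 gives

$$\frac{g(\sigma_1)}{g(\sigma_2)}=\frac{\beta_1+\beta_2\sigma_2}{\beta_1+\beta_2\sigma_1},$$

which is the first case.

Otherwise $\overline{\mathsf{Rat}}_N(T,\mathcal D)>0$ for some $N$ and some $\mathcal D$ on the plane. Take the uniform mixture of $L=\lfloor n/N\rfloor$ copies of $\mathcal D$ in orthogonal planes. Both $\psi(\Sigma_X)$ and the training objective split over the planes. The number of other samples in the plane of the query is $\mathrm{Binomial}(n-1,1/L)$, which converges in total variation to $\mathrm{Poisson}(N)$. Hence $\mathsf{Rat}_n\to\overline{\mathsf{Rat}}_N(T,\mathcal D)>0$. ∎

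In particular, $\ell_2$-regularized softmax regression falls in the second case even without pre-training.

## 5 The coding rate is the only rational objective

We now prove Theorem II.

*Necessity.* Let $\mathcal X=\mathbb R^m\times\mathbb R^m$, and let $\pi$ be uniform on the two projections $x\mapsto x'$ and $x\mapsto x''$. Put $\omega(X)=e^{J(X)}/\det(I+\Sigma_X)$. Then $T_{J,\pi}$ has the form required by Lemma 3.2, with

$$B(X)=\begin{pmatrix}\omega(X')\operatorname{adj}(I+\Sigma_{X'})&0\\0&\omega(X'')\operatorname{adj}(I+\Sigma_{X''})\end{pmatrix}.$$

By the Sherman–Morrison formula, $\operatorname{adj}(I+\Sigma+xx^\top)x=\operatorname{adj}(I+\Sigma)x$. So for nonzero $x'$ and $x''$, Lemma 3.2 gives

$$\frac{\omega(X'+x')}{\omega(X')}=\frac{\omega(X''+x'')}{\omega(X'')}.$$

As $x''\to0$, the right side tends to $1$ by regularity. Adding a point therefore never changes $\omega$, and $\omega$ is constant.

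*Sufficiency.* Let

$$D_r=\det(I+\Sigma_{r(X)}),\qquad h_{r,i}=r(x_i)^\top(I+\Sigma_{r(X)})^{-1}r(x_i).$$

Then $0\le h_{r,i}<1$ and $\sum_ih_{r,i}\le m$. A superscript $-i$ denotes training without sample $i$. The determinant lemma and the leave-one-out formula for ridge regression give

$$D_r^{-i}=(1-h_{r,i})D_r,\qquad f_r(x_i)=h_{r,i}v_{y_i}+(1-h_{r,i})f_r^{-i}(x_i).$$

The same factor appears in both identities. Put $h_i=\mathbb E_{\pi_X}h_{r,i}$. The first identity says that

$$(1-h_i)\,\pi_X^{-i}(dr)=(1-h_{r,i})\,\pi_X(dr). \tag{7}$$

Averaging the second over $\pi_X$ now yields

$$f(x_i)=h_iv_{y_i}+(1-h_i)f^{-i}(x_i),\qquad\sum_ih_i\le m. \tag{8}$$

Here $f^{-i}$ is obtained by repeating both pre-training and fitting without sample $i$. Since (8) holds for arbitrary labels, a wrong label never helps. So $T_{J,\pi}$ is rational.

*The margin bound.* By (8), $f^{-i}$ is correct on $(x_i,y_i)$ exactly when the margin of $f$ there exceeds $h_i$. At most $m/\gamma$ indices have $h_i>\gamma$. Averaging over $i$ and over the sample proves the bound.

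*A single encoder.* Suppose that sample $i$ carries a wrong label. If $f_r$ is correct on its true label, then so is $f_r^{-i}$. By (7), every event $E$ satisfies $\pi_X(E)\le\pi_X^{-i}(E)+h_i$. Apply this to the event that $f_r^{-i}$ is correct. Since $h_i$ depends only on the inputs, which are exchangeable, we get $\mathsf{Rat}_n\le\mathbb Eh_i\le m/n$. ∎

## 6 Conclusions and open questions

Requiring that a wrong label never help on average determines the loss of a linear SSS algorithm, fixes the subspace it uses, and forces its pre-training to be cross-fitted. Ensembles can still favor some representations over others, and the coding rate is the one regular objective that does so rationally for every family of encoders.

Three questions remain open. First, can a single deterministic, analytic, nonlinear encoder of bounded width be rational while its feature span depends on the data? Our collision argument uses linearity in the input. Second, is there a stable version of Theorem I, in which a small worst-case gap implies closeness to a cross-fitted algorithm? Third, Theorem II makes no claim about efficiency. For which families of networks can $\pi_X$ be sampled, and how accurate is the resulting classifier?

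## References

- D. M. Allen. The relationship between variable selection and data augmentation and a method for prediction. *Technometrics*, 1974.
- J. M. Ball, J. C. Currie, P. J. Olver. Null Lagrangians, weak continuity, and variational problems of arbitrary order. *J. Funct. Anal.*, 1981.
- Y. Bansal, G. Kaplun, B. Barak. For self-supervised learning, rationality implies generalization, provably. arXiv:2010.08508, 2020.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- M. Dereziński, M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546, 2019.
- M. Dereziński, M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.
- S. Garg, S. Balakrishnan, J. Z. Kolter, Z. C. Lipton. RATT: Leveraging unlabeled data to guarantee generalization. arXiv:2105.00303, 2021.
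- G. H. Golub, M. Heath, G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 1979.
- T. Lu, G. J. Goodhill, H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.
- P. Patil, Y. Wu, R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*, 2024.
- M. Reid, R. Williamson, P. Sun. The convexity and design of composite multiclass losses. arXiv:1206.4663, 2012.
- J. Schreurs, M. Fanuel, J. A. K. Suykens. Ensemble kernel methods, implicit regularization and determinantal point processes. arXiv:2006.13701, 2020.
- B. van Rooyen, A. K. Menon, R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. arXiv:1505.07634, 2015.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1939.
- Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.

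## A Facts about minors

The identification of $F$ below is the classical description of second-order null Lagrangians (Ball et al., 1981). We include a proof. It uses the first fundamental theorem of invariant theory (Weyl, 1939): a polynomial in a $d\times j$ matrix that is invariant under right multiplication by $SL_j(\mathbb R)$ is a polynomial in its $j\times j$ minors.

**Lemma A.1.** *A smooth symmetric-matrix-valued function $B$ on $\{\Sigma\succ0\}$ satisfies $B(\Sigma+xx^\top)x=B(\Sigma)x$ for all $\Sigma,x$ if and only if $B=\nabla F$ for a linear combination $F$ of minors.*

*Proof.* Write $x\circ y=xy^\top+yx^\top$. Minors are affine in rank-one directions, so any linear combination $F$ of minors has $D^2F[xx^\top,xx^\top]=0$. Differentiating in $x$ gives $D^2F[xx^\top,x\circ y]=0$. This says that $y^\top\nabla F\,x$ is constant in the direction $xx^\top$, at every symmetric matrix.

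Conversely, let $\Lambda(P,P')=\langle DB[P],P'\rangle$. The hypothesis gives $\Lambda(xx^\top,x\circ y)=0$. Replace $x$ by $x+sy$ and take the coefficient of $s$:

$$2\Lambda(xx^\top,yy^\top)=-\Lambda(x\circ y,x\circ y).$$

The right side is symmetric in $x$ and $y$. Since rank-one matrices span the symmetric matrices, $\Lambda$ is symmetric. The domain is convex, so $B=\nabla F$, and $D^2F[xx^\top,xx^\top]=0$. In a basis of rank-one matrices $F$ is affine in each coordinate, so it is a polynomial.

Each homogeneous part $F_j$ satisfies the same equation. Write $F_j(\Sigma)=\Phi(\Sigma,\dots,\Sigma)$ with $\Phi$ symmetric and multilinear. Then $\Phi$ vanishes whenever two of its arguments are $xx^\top$ and $x\circ y$. For the matrix $E$ with columns $x_1,\dots,x_j$, it follows that

$$F_j(EE^\top)=j!\,\Phi(x_1x_1^\top,\dots,x_jx_j^\top),$$

and that this is unchanged when a multiple of one column is added to another. These operations generate $SL_j(\mathbb R)$. Since the degree in $E$ is $2j$, Weyl's theorem gives

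$$F_j(EE^\top)=\sum_{I,I'}c_{II'}\det E_I\det E_{I'}=\sum_{I,I'}c_{II'}\det(EE^\top)_{II'},$$

where $I,I'$ range over sets of $j$ rows.

The difference $F_j(\Sigma)-\sum c_{II'}\det\Sigma_{II'}$ is a form of degree $j$ that vanishes at $\sum_{i\le j}t_ix_ix_i^\top$ for all $t_i\ge0$. The coefficient of $t_1\cdots t_j$ shows that its multilinear form vanishes on rank-one matrices. Hence the difference is zero. ∎

## B Comparing with noiseless test accuracy

The gap of Bansal et al. is $(\mathsf{NTrain}_n(\eta)-\mathsf{Test}_n(0))_+$. It is at most

$$(\mathsf{Rat}_n)_++\big(\mathsf{Test}_{n-1}(\eta)-\mathsf{Test}_n(0)\big)_+ .$$

The second term measures whether corrupting the *other* labels improves test accuracy. This effect alone makes the gap positive for every algorithm in our class.

**Proposition B.1.** *For every linear SSS algorithm there are distributions $\mathcal D_n$ on which $\mathsf{NTrain}_n(\eta)-\mathsf{Test}_n(0)\to\frac1{2(k-1)}$.*

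*Proof.* Choose $z$ with $A(\emptyset)z\ne0$. Give the pairs $(tz,1)$, $(tz,3)$ and $(-t^2z,3)$ masses $\frac12-n^{-3/4}$, $n^{-3/4}$ and $\frac12$. Let $n_y$ count the training copies of $tz$ that carry label $y$. For fixed $n$, as $t\to0$,

$$W=t\sum_yn_yv_yz^\top M(\emptyset)+o(t).$$

So for $t=t(n)$ small enough, a strictly more frequent label has a higher score at $tz$ and a lower score at $-t^2z$.

With or without noise, label $1$ is the most frequent with probability tending to one. Without noise, $n_2=0<n_3$ with probability tending to one, so $-t^2z$ is misclassified. Thus $\mathsf{Test}_n(0)\to\frac12$.

With noise, the means of $n_2,\dots,n_k$ differ by $O(n^{1/4})$, while their differences fluctuate on the scale $\sqrt n$. By the central limit theorem, $n_3$ is the unique smallest count with probability tending to $1/(k-1)$. Conditioning on one sample does not affect this limit. Hence $\mathsf{NTrain}_n(\eta)\to\frac12+\frac1{2(k-1)}$. ∎
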